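# Finding Mixed Nash Equilibria from Noisy Derivatives at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the mixed Nash equilibrium formulation of Generative Adversarial Networks (GANs). Hsieh, Liu and Cevher obtained the error $O(LD_0/T+\sigma\sqrt{D_0/T})$ from $T$ stochastic derivatives, where $D_0$ is the relative entropy of an equilibrium to the initialization. For $D_0\ge1$, we improve this to $O(L(D_0/T)^{3/2}+\sigma\sqrt{D_0/T})$. Our noise assumption is weaker, and the result extends to heavy tails and bias. We prove that no method, even a randomized one, can improve the noise term by more than a constant factor or the first term by more than $O(\log^2T)$. Finally, for $C^\alpha$ payoffs in $d$ dimensions and exact derivatives, we show that the optimal rate is $T^{-3/2-\alpha/d}$ up to logarithms, with no assumption on the equilibrium.

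## 1 Introduction

A GAN is a zero-sum game that may have no pure equilibrium. If both networks randomize their parameters, the game becomes bilinear in two probability measures. Hsieh, Liu and Cevher [1] used this to extend Mirror Descent and Mirror-Prox to GANs. Their main theorem gives the rate $O(1/T)$ with exact derivatives and $O(T^{-1/2})$ with stochastic ones.

In applications, derivatives are estimated from minibatches, and the theorem leaves two difficulties. Its $1/T$ term limits the benefit of a large batch. It also measures noise in the supremum norm over all networks, and for a rich class of networks that norm need not decrease with the batch size.

Our contributions are as follows.

1. We give a prox method over probability measures whose expected error, for $D_0\ge1$, is
$$O\big(L(D_0/T)^{3/2}+\sigma(D_0/T)^{1-1/p}+b\big).$$
Here the noise has bias $b$ and moments of order $p\in(1,2]$ (Theorem 1). The setting of [1] is $p=2$, $b=0$.
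2. We prove a lower bound for all randomized methods. It matches the last two terms up to constants and the first up to $\log^2T$ (Theorem 2).
3. We deduce that plain minibatches reach accuracy $\varepsilon$ with $O(D_0\varepsilon^{-2})$ samples in $O(D_0\varepsilon^{-2/3})$ rounds. The networks enter only through $D_0$ and a bound on the discriminator's output (Corollary 3).
4. We determine the optimal exponent for smooth games, whose equilibria may have infinite relative entropy (Theorem 4).

**Related Work:** The rates of [1] extend those of Mirror-Prox [2] and its stochastic version [3]. For finite games with *exact* matrix-vector products, Karmarkar, O'Carroll and Sidford improved on $1/T$ [4] and then reached $T^{-3/2}$, up to polylogarithmic factors in the matrix size and accuracy [5]. The exponent $3/2$ is theirs. We show that it survives noise, at no cost in the statistical term, on arbitrary strategy spaces. Particle methods for continuous games are studied in [9, 10]. The exponential rate of [10] is local and requires a nondegenerate equilibrium.

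Kornowski and Shamir [6] proved that deterministic methods need $\tilde\Omega(\varepsilon^{-2/3})$ products. Tsuchiya [8] proved that they need $\Omega(\log n)$ products on $n\times n$ games at constant accuracy. For randomized methods, Wu and Fang [7] give the bound $\Omega(\varepsilon^{-2/3}/(\log^{7/3}\frac1\varepsilon\,\log\log\frac1\varepsilon))$, which does not grow with $n$. Our randomized bound has the product form $\varepsilon^{-2/3}\log n$, up to logarithms of that quantity.

Several ingredients are borrowed. Learning the payoff in a locally weighted Frobenius norm, with step-sizes tied to the movement of the iterates, comes from [4, 5]. Online learning of a Jacobian within an extragradient method appears in [11], and unequal extragradient step-sizes in [12]. Our envelope is inspired by online covering [13]. The lower bound uses Gaussian conditioning as in [7, 14], and it settles disputes at a point of disagreement, as in refereed games [15].

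**Notation:** We write $\langle\mu,h\rangle=\int h\,d\mu$, and $|\lambda|$ for the mass of a measure $\lambda$. For finite measures, identified with their densities,
$$D(u,v)=\int\Big(u\log\frac uv-u+v\Big).$$
For probability measures this is the relative entropy. We write $u\vee v$ for the pointwise maximum and $\mathrm{clip}_a$ for pointwise projection onto $[-a,a]$. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

## 2 Problem Formulation

Section 2.1 recalls the game and the rate of [1]. Section 2.2 specifies the derivative oracle.

### 2.1 Preliminary: Prox Methods for Mixed Strategies

Let $\mathcal W$ and $\Theta$ be Borel subsets of Euclidean spaces. Given bounded measurable functions $g(w)$ and $G(w,\theta)$, consider the game over probability measures
$$\min_\nu\max_\mu F(\mu,\nu),\qquad F(\mu,\nu)=\langle\mu,g\rangle-\langle\mu,G\nu\rangle .$$
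Here $G\nu=\int G(\cdot,\theta)\,d\nu(\theta)$, and similarly $G^\dagger\mu=\int G(w,\cdot)\,d\mu(w)$. For a Wasserstein GAN with discriminator $f_w$, one has $g(w)=\mathbb E_{\mathbb P_{\rm real}}f_w$ and $G(w,\theta)=\mathbb E_{\mathbb P_\theta}f_w$.

We assume that, for a known bounded kernel $G_0$, a known $L>0$ and some constant $\kappa$,
$$|G-G_0-\kappa|\le L.\tag{1}$$
Except for Theorem 4, one may take $G_0=0$. Then (1) is the Lipschitz assumption of [1], up to a factor of 2 in $L$.

Fix initial distributions $\mu_1,\nu_1$ and a radius $D_0>0$. Let $\mathcal B_{\mathcal W}=\{\mu:D(\mu,\mu_1)\le D_0\}$ and $\mathcal B_\Theta=\{\nu:D(\nu,\nu_1)\le D_0\}$, and define
$$\mathrm{Gap}(\mu,\nu)=\sup_{\mu'\in\mathcal B_{\mathcal W}}F(\mu',\nu)-\inf_{\nu'\in\mathcal B_\Theta}F(\mu,\nu').$$

In [1], a mixed Nash equilibrium (NE) is assumed to satisfy
$$D(\mu_{\rm NE},\mu_1)+D(\nu_{\rm NE},\nu_1)\le D_0,\tag{2}$$
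and accuracy is measured by the *value error* $|F(\mu,\nu)-F(\mu_{\rm NE},\nu_{\rm NE})|$. Under (2), the value error of a pair in $\mathcal B_{\mathcal W}\times\mathcal B_\Theta$ is at most its gap, since both values lie between the infimum and the supremum above.

With its parameters made explicit, the Mirror-Prox bound of [1, Theorem 2] is
$$O\big(LD_0/T+\sigma\sqrt{D_0/T}\big),\tag{3}$$
for unbiased noise $\xi$ with $\mathbb E\|\xi\|_\infty^2\le\sigma^2$.

### 2.2 Noisy Derivatives

Let $\mathcal Z$ be the disjoint union of $\mathcal W$ and $\Theta$. We encode a pair of strategies as the probability measure $z=(\mu+\nu)/2$ on $\mathcal Z$. The two derivatives form one function:
$$A(z)=g-G\nu\ \text{ on }\mathcal W,\qquad A(z)=G^\dagger\mu\ \text{ on }\Theta .$$
A *query* at any pair $z$ returns $\hat A(z)=A(z)+\xi$, where $\xi$ is a jointly measurable random function.

For a probability measure $\rho$, put $\Gamma_\rho(f)=\log\int\cosh f\,d\rho$. Fix $p\in(1,2]$ and $\sigma,b\ge0$. We assume that, conditionally on the past and the query,
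$$|\mathbb E\,\xi(x)|\le b,\qquad \mathbb E\,\Gamma_\rho(s\xi)\le(s\sigma)^p\tag{4}$$
for every $x\in\mathcal Z$, every $s>0$, and every $\rho$ determined before the answer. The second condition holds in both of the following cases.

- **Moments of the supremum.** If $\mathbb E\|\xi\|_\infty^p\le\sigma^p$, it follows from $\log\cosh x\le|x|^p$. This includes the noise of [1].
- **Pointwise sub-Gaussian noise.** If $\mathbb E\cosh(s\xi(x))\le e^{s^2\sigma^2}$ for each $x$ and $s$, it holds with $p=2$ by Jensen's inequality. Here $\|\xi\|_\infty$ may be infinite.

This leads to the question:

> *How small can the gap be made with $T$ queries satisfying (4)?*

The next section answers it up to a factor $\log^2T$ in one term.

## 3 Infinite-Dimensional Prox Methods with a Learned Kernel

### 3.1 Preparation: A Prox Term with an Envelope

Let $z_1=(\mu_1+\nu_1)/2$, and let $\mathcal U$ be the set of encoded pairs from $\mathcal B_{\mathcal W}\times\mathcal B_\Theta$. Every $u\in\mathcal U$ has $D(u,z_1)\le D_0$. Densities are taken with respect to $z_1$.

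Define a skew-symmetric kernel on $\mathcal Z$ by
$$S(\theta,w)=-S(w,\theta)=2(G(w,\theta)-\kappa),$$
with $S=0$ on $\mathcal W^2$ and $\Theta^2$. Define $S_0$ in the same way, with $G_0$ in place of $G-\kappa$. Then
$$A(y)-A(z)=S(y-z),\qquad \mathrm{Gap}(y)=2\sup_{u\in\mathcal U}\langle u-y,A(y)\rangle .\tag{5}$$
In the algorithm and its analysis, we divide the payoffs, $\sigma$ and $b$ by $2L$, so that $|S-S_0|\le1$.

A good model $M_t$ of $S$ permits long steps. The accuracy of the model matters mainly where the iterate $z_t$ has mass, but this region changes over time. We therefore measure accuracy against an increasing *envelope* $\lambda_t\ge z_t$, and charge each step for enlarging it:
$$V_t(u)=D(u,z_t)+D(u\vee\lambda_t,\lambda_t).$$
When the envelope becomes large, we reset it. The reset releases enough relative entropy to pay for further learning.

### 3.2 The Method and Its Convergence Rate

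**Algorithm 1: Envelope Mirror-Prox, one run of length $\tau$.**

Set $\lambda_1=z_1$, $M_1=S_0$, and, with $1/0=\infty$,
$$r^2=\frac{224D_0}{\tau},\qquad \eta=10^{-5}\min\Big\{\sqrt{\frac{\tau}{1+D_0}},\ \frac1\sigma\Big(\frac{D_0}{\tau}\Big)^{1/p},\ \frac{D_0}{\tau b}\Big\}.$$
For $t=1,\dots,\tau$:

1. Query $a_t=\hat A(z_t)$.
2. Find $y_t\in\mathcal U$ and $\eta_t\in(0,\eta]$ such that, with $h_t=a_t+M_t(y_t-z_t)$,
$$y_t=\arg\max_{u\in\mathcal U}\{2\eta_t\langle u,h_t\rangle-V_t(u)\},$$
and $V_t(y_t)\le r^2$, with equality if $\eta_t<\eta$.
3. Query $a'_t=\hat A(y_t)$. Set
$$z_t^+=\arg\max_{u\in\mathcal U}\{\eta_t\langle u,a'_t\rangle-V_t(u)\},\qquad\lambda_t^+=z_t^+\vee\lambda_t .$$
4. With $f_t=\min(y_t-z_t,z_t)/\lambda_t$ and $e_t=\mathrm{clip}_{3r}(a'_t-h_t)$, set
$$M_{t+1}=S_0+\mathrm{clip}_1\Big(M_t-S_0+\frac{e_t\otimes f_t-f_t\otimes e_t}{3r^2}\Big).$$
5. If $|\lambda_t^+|\le3$, set $(z_{t+1},\lambda_{t+1})=(z_t^+,\lambda_t^+)$. Otherwise *reset*:
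$$z_{t+1}=\lambda_{t+1}=\arg\min_{u\in\mathcal U}\{D(u,z_t^+)+D(u,\lambda_t^+)\}.$$

The run *succeeds* if $\sum_t\eta_t\ge\eta\tau/2$. Its output is $\bar y=\sum_t\eta_ty_t/\sum_t\eta_t$.

Step 2 uses no queries, and Appendix A shows that it has a solution.

Given a budget $2^k\le T<2^{k+1}$, the full method performs runs of lengths $2^{k-2},2^{k-3},\dots,1$ (none if $k\le1$) and returns the first successful output. If there is none, it makes one more query and returns a $y\in\mathcal U$ with
$$\langle u-y,\hat A(z_1)+S_0(y-z_1)\rangle\le0\quad\text{for all }u\in\mathcal U.\tag{6}$$

**Theorem 1 (Convergence Rates).** *Assume (1) and (4). For every $T\ge1$ and $D_0>0$, the method makes at most $T$ queries and returns $(\hat\mu,\hat\nu)\in\mathcal B_{\mathcal W}\times\mathcal B_\Theta$ with*
$$\mathbb E\,\mathrm{Gap}(\hat\mu,\hat\nu)\le C\left[\frac{LD_0\sqrt{1+D_0}}{T^{3/2}}+\sigma\Big(\frac{D_0}{T}\Big)^{1-1/p}+b\right].$$
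*Under (2), the same bound holds for the expected value error.*

Appendix B gives the proof.

*Remark.* Under the assumptions of [1], the first term of (3) is multiplied by $\sqrt{(1+D_0)/T}$. For $D_0\ge1$, the statistical term now dominates once $T\ge D_0L/\sigma$. In (3) this requires $T\ge D_0(L/\sigma)^2$.

### 3.3 Lower Bounds for Randomized Methods

A method that samples has internal randomness, so we allow it in the lower bound.

**Theorem 2 (Lower Bounds).** *Let $\mu_1,\nu_1$ be atomless, $G_0=0$, $5\le D_0\le T$ and $b\le\sigma$. Consider any randomized method that makes $T$ arbitrary queries and returns a pair in $\mathcal B_{\mathcal W}\times\mathcal B_\Theta$.*

1. *There are a game and an oracle satisfying (1) and (4) for which*
$$\mathbb E\,\mathrm{Gap}\ge c\left[\frac{L}{\log^2T}\Big(\frac{D_0}T\Big)^{3/2}+\sigma\Big(\frac{D_0}T\Big)^{1-1/p}+b\right].$$
2. *If $D_0\ge C\log T$, the bound also holds for the expected value error on a game satisfying (2), with no restriction on the output. The first term is then realized by an $n\times n$ matrix game with $2\log n\le D_0$ and exact derivatives.*

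Appendix C gives the proof. In the hard game, both players choose a path in a binary tree, and their first disagreement is decided by a small game that takes many queries to solve. A tiny Gaussian perturbation of the payoff prevents a method from working on distant parts of the tree in parallel.

## 4 From Theory to Practice

We apply Theorem 1 to derivatives estimated from samples, and then to games with singular equilibria.

### 4.1 Minibatches and Inexact Samplers

Suppose $|f_w|\le U$, and let the generator produce $X_\theta(Z)$ from a latent variable $Z$. At a query $(\mu,\nu)$, draw independently, for $i=1,\dots,B$, a real data point $X_i$, a latent variable $Z_i$, and parameters $w_i,\theta_i$. The laws of $w_i$ and $\theta_i$ need only be within $\delta$ of $\mu$ and $\nu$ in total variation norm. Return the functions
$$w\mapsto\frac1B\sum_i\big[f_w(X_i)-f_w(X_{\theta_i}(Z_i))\big],\qquad \theta\mapsto\frac1B\sum_if_{w_i}(X_\theta(Z_i)).$$

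**Corollary 3.** *With this oracle and $1\le D_0\le T$,*
$$\mathbb E\,\mathrm{Gap}\le CU\left[\Big(\frac{D_0}T\Big)^{3/2}+\sqrt{\frac{D_0}{BT}}+\delta\right].$$

*Proof.* We may take $L=U$ and $b=U\delta$. Each summand lies in $[-2U,2U]$, so Hoeffding's lemma gives
$$\mathbb E\cosh(s\xi(x))\le\cosh(sb)\,e^{2s^2U^2/B}.$$
Hence (4) holds with $p=2$ and $\sigma^2=b^2/2+2U^2/B$. Apply Theorem 1. ∎

For $\delta\le\varepsilon\le1$, error $O(U\varepsilon)$ is thus reached in $O(D_0\varepsilon^{-2/3})$ rounds with batches of size $O(\varepsilon^{-4/3})$. The bound (3) needs order $D_0/\varepsilon$ rounds at any batch size.

### 4.2 Smooth Payoffs and Singular Equilibria

Let $\mathcal W=\Theta=[0,1]^d$. Equilibria may be supported on finitely many points, and then (2) fails for every initialization with a density. We therefore consider the full gap $\mathrm{Gap}_\infty$, in which $\mu',\nu'$ range over all probability measures. For $\alpha=k+\beta$, with $k\ge0$ an integer and $\beta\in(0,1]$, write $C^\alpha$ for the Hölder space $C^{k,\beta}$.

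**Theorem 4 (Smooth Games).** *Let $\mathcal R_T$ be the infimum, over randomized methods making $T\ge2$ exact queries, of the worst-case expected $\mathrm{Gap}_\infty$ over games with $\|g\|_{C^\alpha},\|G\|_{C^\alpha}\le1$. With constants depending only on $\alpha$ and $d$,*
$$c\,T^{-3/2-\alpha/d}(\log T)^{-1/2}\le\mathcal R_T\le C\,T^{-3/2-\alpha/d}(\log T)^{3/2}.$$
*A deterministic method attains the upper bound.*

Appendix D gives the proof.

## 5 Conclusions

The $1/T$ term of stochastic Mirror-Prox for mixed equilibria can be replaced by $T^{-3/2}$ while keeping the optimal statistical term. Randomization cannot improve the dependence on $D_0/T$ beyond logarithms, whereas smoothness of the payoff raises the exponent.

We have not closed the factor $\log^2T$ between the upper and lower bounds. Our results count queries only, and each iteration solves a regularized game with a known kernel, whose computational cost we have not bounded. The method also takes $D_0,L,\sigma,p,b$ as inputs.

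## Appendix A. A Framework for Prox Steps with an Envelope

We use two classical inequalities for probability measures, those of Gibbs and Pinsker:
$$\langle u,f\rangle\le D(u,\rho)+\log\int e^fd\rho,\qquad\|u-\rho\|_1^2\le2D(u,\rho).$$

### A.1 Existence of the Iterates

The set $\mathcal U$ is convex, closed and uniformly integrable in $L^1(z_1)$, hence weakly compact. The function $V_t$ is strictly convex on its domain. It is lower semicontinuous by Fatou's lemma, and therefore weakly lower semicontinuous.

By (4), almost surely $\int e^{s|\xi|}dz_1<\infty$ for every $s$. Gibbs' inequality then gives
$$\limsup_{k\to\infty}\ \sup_{u\in\mathcal U}\langle u,|\xi|1_{|\xi|>k}\rangle\le D_0/s\quad\text{for every }s>0.$$
So $u\mapsto\langle u,\xi\rangle$ is a uniform limit of weakly continuous functions on $\mathcal U$. The optimizers in Steps 3 and 5 therefore exist and are unique.

For Step 2, put $\phi(u,y)=\langle u-y,a_t+M_t(y-z_t)\rangle$. Step 4 keeps $M_t$ skew-symmetric, so $\phi(u,y)=-\phi(y,u)$. In particular, $\phi$ is affine and weakly continuous in each variable.

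On the weakly compact convex set $\{u\in\mathcal U:V_t(u)\le r^2\}$, consider
$$2\eta\,\phi(u,y)-V_t(u)+V_t(y).$$
It is concave and upper semicontinuous in $u$, and convex and lower semicontinuous in $y$. By the minimax theorem [16] it has a saddle point, whose value is zero by antisymmetry. The minimizing component $y_t$ is unique, and it maximizes $2\eta\langle u,h_t\rangle-V_t(u)$ subject to $V_t(u)\le r^2$.

Since $V_t(z_t)=0<r^2$, this constraint has a Lagrange multiplier $m\ge0$. Take the least one and set $\eta_t=\eta/(1+m)$. Complementary slackness gives the conditions of Step 2.

The same minimax argument on $\mathcal U$, without $V_t$, gives a solution of (6).

### A.2 Properties of the Relative Entropy

Item 1 below is the Pythagorean inequality of [17], with a linear term added.

**Lemma 5.**

1. *Let $x$ minimize $\Psi=\ell+D(\cdot,a)$ over a convex set of finite measures, where $\ell$ is linear and $\Psi(x)<\infty$. Then $\Psi(u)\ge\Psi(x)+D(u,x)$ on that set.*
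2. *The function $\Gamma_\rho$ is convex, and monotone in $|f|$. Moreover,*
$$\log\int e^fd\rho+\log\int e^{-f}d\rho\le2\Gamma_\rho(f),\qquad\int\min(f^2,1)\,d\rho\le3\Gamma_\rho(f).$$
*If $|f|\le1$, then $\Gamma_\rho(f)\le\int f^2d\rho$.*
3. *For probability measures, $\langle u-y,f\rangle\le D(u,\rho)+D(y,\rho)+2\Gamma_\rho(f)$.*
4. *For densities $y,z$,*
$$\int\frac{\min(y-z,z)^2}{z}+\int(y-2z)_+\le3D(y,z).$$

*Proof.*

1. We may assume $\Psi(u)<\infty$. For $x_s=(1-s)x+su$, direct expansion gives
$$(1-s)\Psi(x)+s\Psi(u)=\Psi(x_s)+(1-s)D(x,x_s)+sD(u,x_s).$$
Since $\Psi(x_s)\ge\Psi(x)$, we get $\Psi(u)-\Psi(x)\ge D(u,x_s)$. Let $s\downarrow0$ and apply Fatou's lemma.

2. Monotonicity is clear, and convexity follows from Hölder's inequality. The first inequality is AM–GM. The second follows from $\min(x^2,1)\le3\log\cosh x$ and Jensen's inequality. The last follows from $\cosh x\le1+x^2$ on $[-1,1]$.

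3. Apply Gibbs' inequality to $(u,f)$ and to $(y,-f)$, and use item 2.

4. Let $\varphi(x)=x\log x-x+1$. The standard bound $\varphi(x)\ge\frac{3(x-1)^2}{2(x+2)}$ gives $3\varphi(x)\ge(x-1)^2$ on $[0,2]$. On $[2,\infty)$ we have $3\varphi'\ge1$. Hence $\min(x-1,1)^2+(x-2)_+\le3\varphi(x)$. Substitute $x=y/z$ and integrate against $z$. ∎

## Appendix B. Proof of the Convergence Rate

Fix a run of length $\tau$. Its parameters satisfy
$$\eta^2r^2\le224\cdot10^{-10}\min(1,D_0),\qquad\text{and in particular}\qquad48\eta r\le1.\tag{7}$$
Let $\xi_t,\xi_t'$ be the noises in $a_t,a_t'$, and let $J$ be the number of resets. For $u\in\mathcal U$, define
$$P_t(u)=D(u,z_t)+D(u,\lambda_t),\qquad P_t^+(u)=D(u,z_t^+)+D(u,\lambda_t^+).$$
Then $P_1(u)\le2D_0$.

### B.1 One Iteration

The pair $(z_t^+,\lambda_t^+)$ minimizes
$$-\eta_t\langle u,a'_t\rangle+D(u,z_t)+D(l,\lambda_t)$$
over the convex set $\{(u,l):u\in\mathcal U,\ l\ge u\}$, because the best $l$ for a given $u$ is $u\vee\lambda_t$. Apply Lemma 5.1 on two copies of $\mathcal Z$, with the comparison point $(u,u)$:
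$$\eta_t\langle u-z_t^+,a'_t\rangle\le P_t(u)-P_t^+(u)-V_t(z_t^+).\tag{8}$$
The optimality of $y_t$ gives
$$\eta_t\langle z_t^+-y_t,h_t\rangle\le\tfrac12V_t(z_t^+)-\tfrac12V_t(y_t).$$
Lemma 5.3, with $\rho=z_t$ and $f=4\eta_t(a'_t-h_t)$, gives
$$\eta_t\langle z_t^+-y_t,a'_t-h_t\rangle\le\tfrac14V_t(z_t^+)+\tfrac14V_t(y_t)+\tfrac12\Gamma_{z_t}\big(4\eta(a'_t-h_t)\big).$$
Adding the three inequalities and dropping $-\frac14V_t(z_t^+)$ yields
$$\eta_t\langle u-y_t,a'_t\rangle+\tfrac14V_t(y_t)\le P_t(u)-P_t^+(u)+\tfrac12\Gamma_{z_t}\big(4\eta(a'_t-h_t)\big).\tag{9}$$
The error is measured under $z_t$, which is fixed before both noises are drawn. This is what allows us to use (4).

Without a reset, $P_{t+1}=P_t^+$. At a reset, Lemma 5.1 on the set $\{(u,u):u\in\mathcal U\}$ gives $P_t^+(u)\ge P_t^+(z_{t+1})+P_{t+1}(u)$. By Jensen's inequality,
$$P_t^+(z_{t+1})\ge D(z_{t+1},\lambda_t^+)\ge|\lambda_t^+|-1-\log|\lambda_t^+|>2-\log3>0.9.$$
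Together with (8), this shows inductively that all potentials are finite. Taking $u=z_1$ shows that the densities $z_t,\lambda_t$ are positive almost everywhere. Telescoping gives
$$\sum_t\big(P_t(u)-P_t^+(u)\big)\le2D_0-0.9J.\tag{10}$$

### B.2 Learning the Kernel

Let $R_t=S-M_t$, so that $|R_t|\le2$. Write $\|\cdot\|_t$ for the norm of $L^2(\lambda_t)$ or $L^2(\lambda_t\otimes\lambda_t)$, as appropriate.

Since $y_t-z_t=f_t\lambda_t+(y_t-2z_t)_+$, equation (5) gives $a'_t-h_t=q_t+n_t$, where
$$q_t=R_t(f_t\lambda_t),\qquad n_t=R_t(y_t-2z_t)_++\xi_t'-\xi_t.$$
We have $D(y_t,z_t)\le r^2$ and $\lambda_t\ge z_t$. Lemma 5.4 and Pinsker's inequality therefore imply
$$\|f_t\|_t^2\le3r^2,\qquad\|R_t(y_t-2z_t)_+\|_\infty\le6r^2,\qquad\|q_t\|_\infty\le2\|y_t-z_t\|_1\le3r.\tag{11}$$

Put $E_t=e_t\otimes f_t-f_t\otimes e_t$. Skew-symmetry gives $\langle R_t,E_t\rangle_t=2\langle e_t,q_t\rangle_t$. Also $\|E_t\|_t^2\le2\|e_t\|_t^2\|f_t\|_t^2\le6r^2\|e_t\|_t^2$. Since $|S-S_0|\le1$, clipping cannot increase the pointwise distance to $S$. Hence
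$$\|R_{t+1}\|_t^2\le\Big\|R_t-\frac{E_t}{3r^2}\Big\|_t^2\le\|R_t\|_t^2+\frac2{3r^2}\big(\|e_t-q_t\|_t^2-\|q_t\|_t^2\big).$$

Between resets, $\lambda_t$ is nondecreasing, so
$$\|R_t\|_t^2-\|R_t\|_{t-1}^2\le4\big(|\lambda_t|^2-|\lambda_{t-1}|^2\big).$$
At the start of such a period, $\|R_t\|_t^2\le4|\lambda_t|^2$. The mass never exceeds 3, so the sum of $\|R_t\|_t^2-\|R_{t+1}\|_t^2$ over the period is at most 36. There are at most $J+1$ periods, whence
$$\sum_t\|q_t\|_t^2\le54r^2(J+1)+\sum_t\|e_t-q_t\|_t^2.\tag{12}$$

By (11), $|e_t-q_t|\le\min(|n_t|,6r)$. With $\bar\lambda_t=\lambda_t/|\lambda_t|$, (7) and Lemma 5.2 give
$$64\eta^2\|e_t-q_t\|_t^2\le\int\min\big((8\eta n_t)^2,1\big)\,d\lambda_t\le9\,\Gamma_{\bar\lambda_t}(8\eta n_t).$$
Convexity of $\Gamma$, together with $|8\eta q_t|\le1$ and $z_t\le\lambda_t$, gives
$$\tfrac12\Gamma_{z_t}\big(4\eta(q_t+n_t)\big)\le16\eta^2\|q_t\|_t^2+\tfrac14\Gamma_{z_t}(8\eta n_t).$$

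Now sum (9) over $t$, and insert (10), (12) and the last two bounds. The coefficient of $J$ is $864\eta^2r^2-0.9$, which is negative. Thus, for all $u\in\mathcal U$,
$$\sum_t\Big[\eta_t\langle u-y_t,a'_t\rangle+\tfrac14V_t(y_t)\Big]\le2D_0+864\eta^2r^2+\sum_t\Big[\tfrac94\Gamma_{\bar\lambda_t}(8\eta n_t)+\tfrac14\Gamma_{z_t}(8\eta n_t)\Big].\tag{13}$$
For $\rho\in\{z_t,\bar\lambda_t\}$, apply convexity to the three summands of $n_t$. Then (4), (11) and $\log\cosh x\le x^2/2$ give
$$\mathbb E\,\Gamma_\rho(8\eta n_t)\le\tfrac16(144\eta r^2)^2+\tfrac23(24\eta\sigma)^p.\tag{14}$$

### B.3 One Run

It remains to replace $a_t'$ by $A(y_t)$, uniformly in $u$. As in [3], we use an auxiliary sequence. Let $v_t$ be the probability density proportional to $\exp(-\sum_{j<t}\eta_j\xi_j')$. Gibbs' inequality gives
$$-\sum_t\eta_t\langle u,\xi_t'\rangle\le D_0+\sum_t\log\int e^{-\eta_t\xi_t'}dv_t.$$
By Lemma 5.2 and Jensen's inequality, $\log\int e^{-f}dv\le2\Gamma_v(f)-\langle v,f\rangle$. Hence
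$$\sum_t\eta_t\langle y_t-u,\xi_t'\rangle\le D_0+\sum_t\big[2\Gamma_{v_t}(\eta\xi_t')+\eta_t\langle y_t-v_t,\xi_t'\rangle\big].\tag{15}$$
The quantities $\eta_t,y_t,v_t$ are determined before $\xi_t'$. By (4), the right side has expectation at most $D_0+2\tau(\eta\sigma)^p+2\tau\eta b$.

By skew-symmetry, $\langle u-y,A(y)\rangle=\langle u-y,A(u)\rangle$, which is affine in $y$. Add (13) and (15) and take the supremum over $u$. By (5), the left side becomes
$$X=\tfrac12\Big(\sum_t\eta_t\Big)\mathrm{Gap}(\bar y)+\tfrac14\sum_tV_t(y_t).$$
Both terms are nonnegative, since $\bar y\in\mathcal U$. By (14),
$$\mathbb EX\le3D_0+864\eta^2r^2+8640\,\tau\eta^2r^4+2\tau(24\eta\sigma)^p+2\tau\eta b\le7D_0.$$
The last step holds because, by (7) and the choice of $\eta$, each of the last four terms is at most $D_0$.

If the run fails, more than $\tau/2$ iterations have $\eta_t<\eta$, and these have $V_t(y_t)=r^2$. Then $X\ge\tau r^2/8=28D_0$. Consequently,
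$$\mathbb P(\text{failure})\le\frac14,\qquad\mathbb E\big[\mathrm{Gap}(\bar y)1_{\rm success}\big]\le\frac{28D_0}{\eta\tau}\le C\,\mathcal E(\tau),\tag{16}$$
where $\mathcal E(\tau)=D_0\sqrt{1+D_0}\,\tau^{-3/2}+\sigma(D_0/\tau)^{1-1/p}+b$.

### B.4 The Full Method

For the point $y$ in (6), Pinsker's inequality and Lemma 5.3 give, for every $s>0$,
$$\langle u-y,A(y)\rangle\le\langle u-y,(S-S_0)(y-z_1)-\xi\rangle\le4D_0+\frac{2D_0+2\Gamma_{z_1}(s\xi)}s.$$
Take $s=D_0^{1/p}/\sigma$, or let $s\to\infty$ if $\sigma=0$. This gives $\mathbb E\,\mathrm{Gap}(y)\le8\mathcal E(1)$.

The bounds (16) hold conditionally on earlier runs. Run $i$ has length at least $2^{-i-2}T$ and is reached with probability at most $4^{1-i}$. The last query is reached with probability at most $4^{1-k}\le16/T^2$. Since $\mathcal E(\tau)\le(T/\tau)^{3/2}\mathcal E(T)$ for $\tau\le T$, the expected gap is at most
$$C\,\mathcal E(T)\Big(\sum_{i\ge1}4^{1-i}\,2^{3(i+2)/2}+T^{-1/2}\Big)=O(\mathcal E(T)).$$
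The number of queries is at most $\max(1,2^k-1)\le T$. Undoing the normalization proves the gap bound of Theorem 1, and Section 2.1 gives the value bound. ∎

## Appendix C. Proof of the Lower Bounds

It suffices to obtain each of the three terms on a separate instance. We realize a finite game by partitioning $\mathcal W$ and $\Theta$ into cells of equal initial mass, one for each action. Auxiliary symbols in this appendix are independent of those in Appendix B.

### C.1 Noise and Bias

Split $\mathcal W$ into $m=\lfloor e^{D_0}\rfloor$ cells, and choose one cell $I$ uniformly. Let $G=0$ and $g=\Delta1_I$. The normalized restriction of $\mu_1$ to $I$, together with $\nu_1$, is an equilibrium satisfying (2). Both the gap and the value error equal $\Delta(1-\hat\mu(I))$.

Put $q=D_0/(2T)$ and $\Delta=\sigma q^{1-1/p}/2$. The oracle answers zero on $\Theta$. On $\mathcal W$, it answers zero with probability $1-q$. Otherwise it answers $\Delta/q$ on $I$, and $\pm\Delta/q$ on the other cells, with independent fair signs. This answer is unbiased, and
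$$(\mathbb E\|\xi\|_\infty^p)^{1/p}\le\Delta q^{1/p-1}+\Delta\le\sigma.$$

The law of one answer has relative entropy $q\log2$ to the law in which all signs are fair. So the transcript has mutual information at most $Tq\log2$ with $I$. Fano's inequality, applied to a cell drawn from $\hat\mu$, gives
$$\mathbb E\,\hat\mu(I)\le\frac{(D_0/2+1)\log2}{\log m}\le\frac12.$$
The expected error is at least $\Delta/2$, which is the second term.

For the third term, let $\Delta=b$ and let the oracle always answer zero. Condition (4) holds because $b\le\sigma$. The expected error is $b(1-1/m)$.

### C.2 A Game That Hides One Bit

From now on the oracle is exact. We set $g=0$ and describe the payoff $-G$ of the maximizer.

Let $N\ge4$ be even, $\beta=1/(25\sqrt N)$ and $\epsilon=1/(1000N)$. For orthogonal $N\times N$ matrices $O,R$, define
$$\Lambda(y,x)=y^\top R\big[(I-O)x-\beta e_1\big]-\epsilon,\qquad x,y\in\mathbb R^N.$$
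Call $O$ *good* if one of the following holds:

- $\det O=-1$, and $O$ fixes a unit vector $v$ with $|v_1|\ge1/(10\sqrt N)$;
- $\det O=1$, $I-O$ is invertible, and $\|(I-O)^{-1}e_1\|^2\le200N$.

In the first case, one of $y=\pm Rv/\sqrt3$ gives $\Lambda(y,x)\ge\epsilon$ for all $x$. In the second, $x=\beta(I-O)^{-1}e_1$ gives $\Lambda(y,x)=-\epsilon$ for all $y$. In either case this *winning vector* has norm at most $1/\sqrt3$.

**Lemma 6.** *A Haar-distributed $O$ is good with probability at least $0.9$.*

*Proof.* Condition on the determinant. Both conditional laws are invariant under orthogonal conjugation.

If $\det O=-1$, then $O$ has eigenvalue 1, because $N$ is even. By invariance, a uniformly chosen fixed unit vector is uniform on the sphere. Its first coordinate has density at most $\sqrt{N/(2\pi)}$, so the failure probability is at most $0.1$.

If $\det O=1$, the eigenvalues are $e^{\pm i\vartheta_j}$ with $\vartheta_j\in[0,\pi]$. By [18, Chapter 3], the angles have intensity
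$$\frac1\pi\Big(1+2\sum_{k=1}^{N/2-1}\cos^2k\vartheta\Big)\le\frac N\pi.$$
Hence the event $E$ that all angles exceed $\pi/(20N)$ has probability at least $0.95$. Moreover, $\|(I-O)^{-1}\|_F^2\le\sum_j\pi^2/(2\vartheta_j^2)$. By invariance,
$$\mathbb E\big[\|(I-O)^{-1}e_1\|^21_E\big]=\frac1N\mathbb E\big[\|(I-O)^{-1}\|_F^21_E\big]\le\frac1\pi\int_{\pi/(20N)}^\infty\frac{\pi^2\,d\vartheta}{2\vartheta^2}=10N.$$
Markov's inequality bounds the remaining failure probability by $0.05$. ∎

The next lemma is the standard conditioning argument for Haar matrices.

**Lemma 7.** *Suppose an adaptive procedure accesses finitely many independent Haar matrices $O_v$, using fewer than $N$ products $O_vx$ or $O_v^\top x$ for each $v$. Given its transcript, the determinants are independent fair signs.*

*Proof.* Fix the internal randomness. We claim that, given the transcript, the matrices are independent, and each $O_v$ is uniform among the orthogonal extensions of a known isometry on a known subspace $E_v$.

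This holds initially with $E_v=\{0\}$. The unknown part of $O_v$ is a uniform isometry between two known subspaces. Conditioning it on the image or preimage of one vector leaves a uniform isometry between the remaining orthogonal complements. So each product preserves the claim and increases $\dim E_v$ by at most one.

At the end $E_v\ne\mathbb R^N$. Multiplying $O_v$ on the right by a reflection that fixes $E_v$ preserves its conditional law and reverses its determinant. ∎

**Lemma 8.** *Let $N=2T+4$, and let $O,R$ be independent and Haar-distributed. Let $y:\mathcal W\to\mathbb R^N$ and $x:\Theta\to\mathbb R^N$ be fixed bounded measurable maps. Suppose every vector of norm at most $1/\sqrt3$ is the mean of $y$, and of $x$, under comparison strategies allowed in the gap. For the payoff $\Lambda(y(w),x(\theta))$, any method with $T$ queries has gap at least $2\epsilon$ with probability at least $0.4$.*

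*Proof.* Make one more query, at the output. Its answer determines the supremum $\overline v$ and the infimum $\underline v$ in the gap. Guess $\det O=-1$ exactly when $\overline v+\underline v>0$.

Given $R$, the queries can be answered with $2T+2<N$ products. By Lemma 7, the guess is wrong with probability $1/2$. For good $O$, we have $\overline v\ge\epsilon$ if $\det O=-1$, and $\underline v\le-\epsilon$ if $\det O=1$. In both cases a wrong guess forces $\overline v-\underline v\ge2\epsilon$. Lemma 6 completes the proof. ∎

To realize the winning vectors with few actions, take a map $\chi:\Omega\to\{\pm1\}^N$ whose coordinates are four-wise independent fair signs under the uniform law on $\Omega$. The BCH construction [19] gives $|\Omega|\le4N^2$.

For $Y=\langle a,\chi\rangle$, we have $\mathbb EY^2=\|a\|^2$ and $\mathbb EY^4\le3\|a\|^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|a\|/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[\phi\chi]:|\phi|\le1\}$. Therefore
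$$\|x\|\le1/\sqrt3\quad\Longrightarrow\quad x=\mathbb E[\phi\chi]\ \text{ for some }\phi:\Omega\to[-1,1].\tag{17}$$

Give each player the actions $(\omega,a)\in\Omega\times\{\pm1\}$, with vectors $a\chi(\omega)$. By (17), each required mean is attained by a strategy of density at most 2: take $\omega$ uniform and give $a$ conditional mean $\phi(\omega)$. So Lemma 8 applies.

For fixed unit vectors $u,v$, concentration on the sphere gives
$$\mathbb P(|u^\top Rv|>t)\le2e^{-Nt^2/2}.\tag{18}$$
The same holds for $RO$. By a union bound, all payoffs are at most $C\sqrt{N\log T}$ in absolute value with probability $0.99$. Rescale by $L/(C\sqrt{N\log T})$. The gap is nonnegative on $\mathcal U$, so some instance satisfying (1) has
$$\mathbb E\,\mathrm{Gap}\ge cL\,T^{-3/2}(\log T)^{-1/2}.$$
This gives the first term of Theorem 2.1 when $D_0=O(\log T)$.

### C.3 A Tree of Games

Let $h=\lceil C_1\log T\rceil$, with $C_1$ chosen in Section C.4. Assume $D_0\ge C_2\log T$, where $C_2$ is sufficiently large given $C_1$. Put
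$$Q=\Big\lfloor\frac{D_0}{8h}\Big\rfloor\ge1,\quad H=Qh,\quad m=\Big\lceil\frac{T+1}Q\Big\rceil,\quad N=4m+2,\quad n=|\Omega|\,4^H.$$
Then
$$H\le D_0/8,\qquad mQ\le2T,\qquad N\le7T,\qquad N=O(T\log T/D_0),\qquad2\log n\le D_0.\tag{19}$$

**Stages.** A stage consists of independent Haar matrices $O_v,R_v$, indexed by the strings $v\in\{+,-\}^{<h}$. Its *exit* is the string of length $h$ obtained as follows. Start from the empty string. At $v$, append $+$ if $\det O_v=-1$, and append $-$ otherwise.

We condition the stage on the event that the $h$ visited matrices $O_v$ are all good. By Lemma 6 this event has probability at least $0.9^h$. Before conditioning, Lemma 7 shows that a procedure using fewer than $N$ products with each $O_v$ guesses the exit with probability at most $2^{-h}$, even if it knows every $R_v$. After conditioning,
$$\mathbb P(\text{the procedure guesses the exit})\le1.8^{-h}.\tag{20}$$

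Take $Q$ independent stages, with exits $\ell^1,\dots,\ell^Q$. Call $\ell^*=\ell^1\cdots\ell^Q$ the *true path* in the binary tree of depth $H$. Place the game $\Lambda$ belonging to string $v$ of stage $k$ at the node $\ell^1\cdots\ell^{k-1}v$. All other nodes carry the zero game. Finally, draw an independent uniform $\zeta\in\{\pm\epsilon\}$.

**Actions and payoff.** Each player has the $n$ actions
$$(\omega,\ell,a)\in\Omega\times\{+,-\}^H\times\{\pm1\}^H.$$
Suppose the two paths first differ in position $j$. Each player then submits their own vector $a_j\chi(\omega)$ to the game at the last common node. The player who chose $+$ supplies $y$, the other supplies $x$, and the former receives $\Lambda(y,x)$ from the latter. If the paths coincide, the maximizer receives $\zeta$ when they equal $\ell^*$, and zero otherwise.

This game has value $\zeta$. To see this, let a player choose $\omega$ uniformly and follow $\ell^*$. By (17), the signs $a_j$ can be drawn so that each submitted vector has the winning vector of its node as its mean. The player then wins at least $\epsilon$ against any action with a different path. Against an action with path $\ell^*$, the maximizer's payoff is $\zeta$. Either player can use this strategy, and $|\zeta|=\epsilon$, so both can guarantee $\zeta$.

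**Matrix form.** Give each action a feature vector $\Phi$, with one block in $\mathbb R^{N+1}$ for every nonempty string of length at most $H$. The block of the prefix $\ell_1\cdots\ell_j$ is $(1,a_j\chi(\omega))$, and all other blocks are zero. Thus $\|\Phi\|^2=H(N+1)$.

Write the game at node $v$ as $(1,y)^\top\Lambda_v(1,x)$. The payoff is then $\Phi^\top\Sigma\Phi'$, where $\Sigma$ has the following nonzero parts:

- the block $\Lambda_v$ in position $(v+,v-)$;
- the block $-\Lambda_v^\top$ in position $(v-,v+)$;
- the diagonal entry $\zeta$ at the first coordinate of block $\ell^*$.

Different nodes use disjoint blocks. Hence $\|\Sigma\|_{\rm op}\le4$, and this remains true after deleting any stages.

**Perturbation.** The instance given to the method has payoff $\Phi^\top(\Sigma+\gamma\Xi)\Phi'$, where $\Xi$ has independent standard Gaussian entries and
$$\gamma=\frac{\epsilon}{2H(N+1)\sqrt{2\log(200n^2)}}.$$
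The matrix $\Xi$ is drawn once and is part of the game, so the oracle is exact.

By a Gaussian union bound, with probability at least $0.99$ the perturbation changes every payoff by at most $\epsilon/2$. Also, $R_v$ and $R_vO_v$ are still Haar-distributed after conditioning, and there are at most $Q2^h=T^{O(1)}$ nonzero games. By (18), with probability at least $0.98$ both of the following hold:
$$|\text{value}-\zeta|\le\epsilon/2,\qquad\max|\text{payoff}|\le C\sqrt{N\log T}.\tag{21}$$

### C.4 The Value Remains Hidden

**Lemma 9.** *For sufficiently large $C_1$, no method with $T+1$ queries guesses $\zeta$ with probability greater than $0.6$.*

*Proof.* Each query can be answered with one right product and one left product with $\Sigma+\gamma\Xi$. It suffices to treat a deterministic procedure making $2mQ$ such products.

**Step 1: Replacing the perturbation by fresh noise.** By Gram–Schmidt, we may assume that each query vector is zero, or is a unit vector orthogonal to all earlier queries on the same side. Let $\Pi,\Pi'$ project onto the spans of the earlier left and right queries.

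Given $\Sigma$ and the past, $(I-\Pi)\Xi(I-\Pi')$ is a standard Gaussian matrix between the two complements. This follows by induction, because each product reveals one row or column of that matrix in a basis determined by the past.

For a new right query $x$, the component $\Pi(\Sigma+\gamma\Xi)x$ is already known. The other component has the law of $(I-\Pi)(\Sigma x+\gamma Z)$, where $Z$ is a fresh standard Gaussian vector. Left queries are symmetric. The procedure can therefore be simulated from an oracle that returns
$$\Sigma x+\gamma Z\qquad\text{or}\qquad\Sigma^\top x+\gamma Z$$
on vectors with $\|x\|\le1$. Let $\mathbb P$ be the joint law of the stages, $\zeta$, and the transcript with this oracle.

**Step 2: Revealing the stages one at a time.** Divide the products into $Q$ phases of length $2m$. Let $\Sigma^{(k)}$ retain only stages $1,\dots,k$, and omit $\zeta$. Define $\mathbb P'$ in the same way as $\mathbb P$, except that the oracle uses $\Sigma^{(k)}$ during phase $k$. Under $\mathbb P'$, the transcript is independent of $\zeta$.

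Fix a query $x$ of phase $k$. For a string $s$ of length $kh$, let $x[s]$ be the restriction of $x$ to the blocks whose strings begin with $s$. These sets of blocks are disjoint, so $\sum_s\|x[s]\|^2\le1$. The nonzero rows and columns of $\Sigma-\Sigma^{(k)}$ lie in blocks beginning with $\ell^1\cdots\ell^k$. Therefore
$$\|(\Sigma-\Sigma^{(k)})x\|^2\le16\,\|x[\ell^1\cdots\ell^k]\|^2,$$
and the same holds for the transpose.

Under $\mathbb P'$, stage $k$ is not used before phase $k$. During that phase, each answer needs at most two products with each of its matrices $O_v$. So $x$ can be computed from the earlier stages, the matrices $R_v$, independent noise, and at most $4m<N$ products with each $O_v$ of stage $k$.

Now select $s$ with probability $\|x[s]\|^2$, and use its last $h$ symbols as a guess for $\ell^k$. By (20),
$$\mathbb E'\|x[\ell^1\cdots\ell^k]\|^2\le1.8^{-h}.$$

**Step 3: Comparing the two laws.** The chain rule for relative entropy, applied to the Gaussian answers, gives
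$$D(\mathbb P',\mathbb P)\le2mQ\cdot\frac{16}{2\gamma^2}\cdot1.8^{-h}\le CT^8\,1.8^{-h}.$$
The last inequality uses (19) and $D_0\le T$, and its constant does not depend on $C_1$. Choose $C_1$ so that the right side is at most $0.02$. By Pinsker's inequality, the two laws differ by at most $0.1$ on every event. Any guess of $\zeta$ succeeds with probability $1/2$ under $\mathbb P'$, which proves the lemma. ∎

*Proof of Theorem 2.* Given a method with $T$ queries, use one more query to compute $F(\hat\mu,\hat\nu)$. Guess $\zeta=\epsilon$ exactly when this number is positive. By Lemma 9, with probability at least $0.38$ the guess is wrong and (21) holds. On that event the value error is at least $\epsilon/2$.

Rescale the payoff by $L/(C\sqrt{N\log T})$. Every instance satisfying (21) then satisfies (1). By averaging and (19), one such instance has expected value error at least
$$\frac{cL}{N^{3/2}\sqrt{\log T}}\ge\frac{c'L}{\log^2T}\Big(\frac{D_0}T\Big)^{3/2}.$$
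Since $2\log n\le D_0$, every equilibrium of the matrix game satisfies (2). The two balls also contain all its pure strategies, so the gap is the full duality gap and is at least the value error. Together with Sections C.1 and C.2, this proves both parts. ∎

## Appendix D. Proof of the Rates for Smooth Games

Constants in this appendix may depend on $\alpha$ and $d$.

**Upper bound.** We may assume that $T$ is large. A query with $\mu=\delta_w$ returns $G(w,\cdot)$. Partition $[0,1]^d$ into cubes of side $\Theta(T^{-1/d})$, and query a tensor grid with $\lceil\alpha\rceil$ points per coordinate in each cube, using at most $T/2$ queries in total.

Let $G_0$ be the resulting piecewise polynomial interpolant in $w$. Interpolation reproduces the Taylor polynomial on each cube and has bounded operator norm. Hence $\|G-G_0\|_\infty\le CT^{-\alpha/d}$.

Apply Theorem 1 with the remaining queries, uniform $\mu_1,\nu_1$, and
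$$L=CT^{-\alpha/d},\qquad D_0=d\log(1/\delta),\qquad\text{where }\delta^{\min(\alpha,1)}=T^{-3/2-\alpha/d}.$$
Since $D_0=O(\log T)$, the output has $\mathrm{Gap}\le CT^{-3/2-\alpha/d}(\log T)^{3/2}$.

To pass to the full gap, we smooth the comparison strategies, as in [9]. Every point lies in a subcube of side $\delta$. The uniform measure on that subcube has relative entropy $D_0$, and its payoff differs from that of the point by $O(\delta^{\min(\alpha,1)})$. Thus $\mathrm{Gap}_\infty\le\mathrm{Gap}+CT^{-3/2-\alpha/d}$.

**Lower bound.** Let $N=2T+4$. Fix a smooth function with compact support in $(0,1)^d$ and range $[-1,1]$. Let $\psi_1,\dots,\psi_N$ be rescaled copies of it in disjoint cubes of side $1/\lceil N^{1/d}\rceil$, and put
$$y(w)=\sqrt N\,(\psi_i(w))_{i\le N},\qquad x(\theta)=\sqrt N\,(\psi_j(\theta))_{j\le N}.$$
The ranges of these maps contain every $\pm\sqrt Ne_i$, so their means cover the Euclidean unit ball. By Lemma 8, any method has $\mathrm{Gap}_\infty\ge2\epsilon$ with probability at least $0.4$ on the payoff
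$$N\sum_{i,j}(R-RO)_{ij}\,\psi_i(w)\psi_j(\theta)-\beta\sqrt N\sum_iR_{i1}\psi_i(w)-\epsilon.$$

By (18), with probability at least $0.99$ all coefficients are at most $C\sqrt{N\log N}$ in absolute value. The terms within each sum have disjoint supports, so the payoff then has $C^\alpha$ norm at most $CN^{\alpha/d}\sqrt{N\log N}$. Divide the payoff by this number. Since $\epsilon=1/(1000N)$, averaging gives an admissible instance with
$$\mathbb E\,\mathrm{Gap}_\infty\ge cN^{-3/2-\alpha/d}(\log N)^{-1/2}.$$
This proves Theorem 4. ∎
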